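# A Sharp Lower Bound and an Efficiency Threshold for Safeguarded Adaptive Stepsizes in Stochastic Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sketched stochastic sequential quadratic programming (StoSQP) method of Na and Mahoney may pick its stepsize anywhere in $[\beta_t,\beta_t+\chi_t]$ after seeing the search direction. Their analysis treats this freedom as a source of error. We determine how much can be gained from it. We take power laws $\beta_t\propto (t+1)^{-a}$ and $\chi_t\propto (t+1)^{-b}$ with $1/2<a\le1$ and $b>a$. We assume standard smoothness, moment and stability conditions, and that the run converges to a regular solution.

(i) No stepsize rule, even one that knows the solution, gives the last iterate an error of smaller order than $\min(\sqrt{\beta_t},\beta_t^2/\chi_t)$. For $b<3a/2$, the error at scale $\beta_t^2/\chi_t$ asymptotically dominates a Gamma law. The parameter of this law is optimal for every linear functional with nonzero noise.

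(ii) If $b<3a/2$ and the noise is nondegenerate, a data-driven rule keeps the last iterate within $O_P(\beta_t^2/\chi_t)$ of the linearized efficient estimator. For $a<1$ and a suitable weight matrix, this gap has an explicit Laplace-type limit.

(iii) Hence, for nondegenerate noise, stepsizes alone can make the last iterate asymptotically efficient if and only if $\chi_t/(\sqrt t\,\beta_t^2)\to\infty$. The one exception is the classical case of exact solves with $\beta_t\sim1/t$.

At the threshold, for $a<1$, we also prove a local minimax bound in which the usual Gaussian is convolved with a Laplace law. It is attained for exact solves with nondegenerate Gaussian gradient noise.

## 1 Introduction

This paper concerns online estimation of a primal-dual solution $u^\star=(x^\star,\lambda^\star)$ of

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[f(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

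where $\xi\sim\mathcal P$ is a data point and $c:\mathbb R^d\to\mathbb R^m$ is deterministic. Constrained regression and constrained maximum likelihood are typical instances.

StoSQP methods for (1) commonly choose the stepsize after computing the direction, and then confine it to a prescribed interval $[\beta_t,\beta_t+\chi_t]$ (Berahas et al., 2021). Na and Mahoney (2022) analyzed all such rules at once. They bounded the error of the last iterate $u_t=(x_t,\lambda_t)$ by

$$O\big(\sqrt{\beta_t\log(1/\beta_t)}\big)+O(\chi_t/\beta_t).$$

They also showed that $(u_t-u^\star)/\sqrt{\beta_t}$ has a Gaussian limit, the same for every rule, when $\chi_t$ decays polynomially faster than $\beta_t^{3/2}$.

In these results adaptivity is at best harmless. We ask how far the rate $\sqrt{\beta_t}$ and the limiting covariance can be improved by the *best* rule, with the directions and the interval left as they are. The relative width $\chi_t/\beta_t$ vanishes, so every rule satisfies $\bar\alpha_t/\beta_t\to1$. Even so, the best rule can improve the rate by a polynomial factor, and it can remove the entire statistical cost of sketching.

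### 1.1 Algorithm sketch

One iteration of the method has three parts, detailed in Section 2.

- **Step 1.** Draw one sample. Form a stochastic KKT residual, and form a KKT matrix from the averaged past Hessians.
- **Step 2.** Run a fixed number $\tau$ of sketch-and-project steps on the Newton system, which gives a direction $z_t$.
- **Step 3.** Choose $\bar\alpha_t\in[\beta_t,\beta_t+\chi_t]$ and set $u_{t+1}=u_t+\bar\alpha_tz_t$.

We vary Step 3 only. Taking the long step for directions in a chosen half-space creates a drift of order $\chi_t$ per iteration. The noise per iteration has order $\beta_t$. The two balance after $(\beta_t/\chi_t)^2$ iterations, at the distance

$$s_t:=\beta_t^2/\chi_t .$$

This is smaller than $\sqrt{\beta_t}$ exactly when $\chi_t\gg\beta_t^{3/2}$. The theorems below make this heuristic precise.

### 1.2 Main results and contributions

Let $\beta_t=c_1(t+1)^{-a}$ and $\chi_t=c_2(t+1)^{-b}$. Let $\hat u_t$ be the linearization of the offline constrained $M$-estimator, so that $\sqrt t(\hat u_t-u^\star)\Rightarrow Z\sim\mathcal N(0,\Omega)$ with the minimax optimal covariance $\Omega$. Under Assumptions 2.1 and 2.2, which include convergence of the run, we prove the following.

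**(a) Lower bound.** No rule has error of smaller order than $\sqrt{\beta_t}\wedge s_t$. For $b<3a/2$, the error in any $k$ whitened coordinates asymptotically dominates $s_t$ times a Gamma variable of shape $k$ (Theorem 3.1). For $k=1$ the constant is optimal, for every problem and every sketching distribution (Theorem 3.2).

**(b) A matching rule.** For $b<3a/2$ and nondegenerate noise (Assumption 4.1), a descent test on a running KKT residual gives $u_t-\hat u_t=O_P(s_t)$. For $a<1$ and a calibrated weight matrix, $(u_t-\hat u_t)/s_t$ converges to an explicit non-Gaussian vector $Y$ that is independent of $Z$ (Theorem 4.2).

**(c) Efficiency threshold.** For nondegenerate noise, and outside the classical case of exact solves with $\beta_t\sim1/t$, the last iterate can be made efficient if and only if $b<2a-1/2$ (Theorem 4.3). At equality, with $a<1$, the local minimax bound acquires a Laplace term (Theorem 3.3).

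For $a<1$ and the calibrated rule in (b), the regimes are as follows.

| Gap exponent | Order of $u_t-u^\star$ | Limit of the rescaled error |
|---|---|---|
| $b>3a/2$ | $\sqrt{\beta_t}$ | Gaussian for every rule (Na and Mahoney, under their conditions) |
| $2a-1/2<b<3a/2$ | $\beta_t^2/\chi_t$ | $Y$ |
| $b=2a-1/2$ | $t^{-1/2}$ | $Z+(c_1^2/c_2)Y$ |
| $a<b<2a-1/2$ | $t^{-1/2}$ | $Z$ |

For example, take $a=0.9$ and $b=1.2$. The bound of Na and Mahoney is $O(t^{-0.3})$, and the deterministic stepsize has error of order $t^{-0.45}$. Our rule has error of order $t^{-1/2}$ with the optimal covariance.

### 1.3 Literature review

**Inference for sketched second-order methods.** The closest work is Na and Mahoney (2022), whose algorithm we use unchanged. Kuang et al. (2025) estimated the limiting covariance of the last iterate, Du et al. (2025) studied averaged iterates, and Wang, Du and Na (2026) treated accelerated sketching. The limiting covariances in these works depend on the sketching distribution.

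Wang, Ye and Na (2026) replaced the sampled gradient by a moving average. This makes the *averaged* iterate efficient, while the last iterate stays at scale $\sqrt{\beta_t}$. Ye and Na (2026) removed the cost of sketching for an averaged derivative-free StoSQP estimator. Our rule changes neither the direction nor the output. We are not aware of an earlier lower bound that covers all sample-dependent stepsizes in a safeguard interval. The Gaussian minimax bound that Theorem 3.3 strengthens for this class is due to Duchi and Ruan (2021) and Davis et al. (2024).

**Balancing and bounded-drift control.** A small bias in sequential decisions is known to suppress random fluctuations. Examples are the biased coin design (Efron, 1971), the $(1+\beta)$-choice process (Peres et al., 2015) and online thinning (Dwivedi et al., 2019). Our rule applies this idea to stepsizes.

Sign-based stepsize adaptation goes back to Kesten (1958), where the stepsize is fixed before the new sample is seen. Our running residual is the aggregated linearization used in incremental Newton methods (Rodomanov and Kropotov, 2016). For Brownian motion with bounded drift, the optimality of pushing toward the origin is due to Ikeda and Watanabe (1977); see also Beneš et al. (1980). Lemma A.3(b) is a version of their result.

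**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_Q^2=v^TQv$, and $\Rightarrow$ for weak convergence. We abbreviate $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and call $\mathcal F_{t-1}$-measurable quantities *predictable*. Limits and the symbols $O$ and $o$ are meant almost surely, while $O_P$ and $o_P$ are meant in probability. The positive constants $C$ (large) and $\kappa_0$ (small) may change from line to line. The Gamma distribution function with shape $k$ and rate one is $\mathsf G_k$.

**Structure of the paper.** Section 2 fixes the framework, Section 3 states the lower bounds, and Section 4 gives the matching rule. Section 5 concludes. The proofs are in the appendices.

## 2 The Adaptive Inexact StoSQP Framework

Let $n=d+m$ and $\mathcal L(u;\xi)=f(x;\xi)+\lambda^Tc(x)$, with mean $\mathcal L(u)$. Write $F(u;\xi)=\nabla\mathcal L(u;\xi)$ and $J(u;\xi)=\nabla^2\mathcal L(u;\xi)$.

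The KKT matrix $K_t$ is built from the constraint Jacobian at $x_t$ and the Hessian block $\frac1t\sum_{i<t}\nabla_x^2\mathcal L(u_i;\xi_i)+\Delta_t$, which is taken to be $I$ at $t=0$. Here $\Delta_t$ is a predictable modification, and we assume throughout that $K_t$ is invertible.

Let $\Pi(K,S)$ be the orthogonal projector onto $\operatorname{range}(KS)$. Running $\tau\ge1$ sketch-and-project steps (Gower and Richtárik, 2015) with i.i.d. sketches $S_{t,j}\sim S$, independent of $\xi_t$, gives

$$z_t=-\Big\{I-\prod_{j=1}^\tau\big(I-\Pi(K_t,S_{t,j})\big)\Big\}K_t^{-1}F(u_t;\xi_t).\tag{2}$$

Later factors stand on the left. Exact solves correspond to $S=I$. From a deterministic $u_0$, the update is

$$u_{t+1}=u_t+\bar\alpha_tz_t,\qquad\bar\alpha_t=\beta_t+\chi_t\theta_t,\qquad\theta_t\in[0,1],\tag{3}$$

$$\beta_t=c_1(t+1)^{-a},\qquad\chi_t=c_2(t+1)^{-b},\qquad c_1,c_2>0,\quad\tfrac12<a\le1,\quad b>a.$$

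The $\sigma$-algebra $\mathcal F_t$ is generated by the samples, sketches and auxiliary randomness through iteration $t$. The sample and sketches of iteration $t$ are independent of $\mathcal F_{t-1}$. A *rule* is any adapted sequence $\theta_t\in[0,1]$. It may use $\mathcal P$ and $u^\star$, so an exact line search over the interval on any merit function is a rule.

Let $\gamma=\lim1/(t\beta_t)$, which is $0$ if $a<1$ and $1/c_1$ if $a=1$. Let $K^\star=\nabla^2\mathcal L(u^\star)$ and $A=I-(I-\mathbb E\,\Pi(K^\star,S))^\tau$.

**Assumption 2.1.** The functions $f(\cdot;\xi)$ and $c$ are twice continuously differentiable, and $\nabla^2\mathcal L$ is locally Lipschitz. For every compact $\mathcal X$,

$$\sup_{x\in\mathcal X}\mathbb E\|\nabla f(x;\xi)\|^4<\infty,\qquad\mathbb E\sup_{x\in\mathcal X}\|\nabla^2f(x;\xi)\|^2<\infty .$$

Moreover $\nabla\mathcal L(u^\star)=0$, $K^\star$ is invertible, $\Sigma:=\operatorname{Cov}(\nabla f(x^\star;\xi))\ne0$, and $\lambda_{\min}(A)>\gamma/2$.

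**Assumption 2.2.** For the rule under discussion, $u_t\to u^\star$ and $\Delta_t\to0$.

Na and Mahoney also assume convergence in their local analysis. Their global theorem needs $\sum_t\chi_t<\infty$, so we record two settings in which the iterates converge for every $b>a$.

**Lemma 2.3.** Under Assumption 2.1, $u_t\to u^\star$ in each of the following cases.

(a) The rule is arbitrary, $f(x;\xi)=f_0(x)-\xi^Tx$ with $f_0$ quadratic, $c$ is affine, and $\Delta_t=0$.

(b) The iterates stay in a compact set whose only KKT point is $u^\star$, $\|K_t^{-1}\|\le C$, and some Lipschitz function $\Phi$ on that set satisfies

$$\mathbb E_t\Phi(u_{t+1})\le\Phi(u_t)-\kappa_0\beta_t\|\nabla\mathcal L(u_t)\|^2+C(\chi_t+\beta_t^2).\tag{4}$$

The proof is in Appendix B.1. Na and Mahoney (2022, Lemma 3.6) prove (4) for every rule, with $\Phi$ an augmented Lagrangian, under their global assumptions and for $\tau$ above an explicit threshold.

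Define the exact and sketched directions at the solution by

$$z^{\rm ex}=-(K^\star)^{-1}F(u^\star;\xi),\qquad z^\star=\Big\{I-\prod_{j=1}^\tau\big(I-\Pi(K^\star,S_j)\big)\Big\}z^{\rm ex}.$$

Both have mean zero. Let $z_t^{\rm ex}$ and $z_t^\star$ be their copies built from the sample and sketches of iteration $t$. Set

$$\Omega=\operatorname{Cov}(z^{\rm ex}),\qquad\Gamma=\operatorname{Cov}(z^\star),\qquad H(w)=\tfrac12\mathbb E|w^Tz^\star|,\qquad\hat u_t=u^\star+\frac1t\sum_{i<t}z_i^{\rm ex}.$$

A rule is *efficient* if $u_t-\hat u_t=o_P(t^{-1/2})$. This is asymptotic linearity with the efficient influence function, and it implies $\sqrt t(u_t-u^\star)\Rightarrow\mathcal N(0,\Omega)$.

The next lemma shows that a rule acts as a bounded control. Write $e_t=u_t-u^\star$.

**Lemma 2.4 (Controlled recursion).** Under Assumptions 2.1 and 2.2,

$$e_{t+1}=(I-\beta_tA_t)e_t+\chi_tg_t+\beta_t\eta_t,\qquad g_t=\mathbb E_t[\theta_tz_t],\tag{5}$$

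and the following hold.

(a) $A_t$ is predictable and $A_t\to A$. Also $\mathbb E_t\eta_t=0$, $\limsup\mathbb E_t\|\eta_t\|^4<C$, and $\mathbb E_t\|\eta_t-z_t^\star\|^2\to0$.

(b) Uniformly in $w$, we have $w^Tg_t\le H(w)+o(1)\|w\|$. If $\theta_t=\mathbf 1\{w_t^Tz_t<0\}$ with $w_t$ predictable, then $-w_t^Tg_t=H(w_t)+o(1)\|w_t\|$.

(c) $e_t=O_P(\sqrt{\beta_t}+\chi_t/\beta_t)$.

The proof is in Appendix B.2.

## 3 Lower Bounds for All Stepsize Rules

### 3.1 A sharp bound on the last iterate

We bound the distance from $u_t$ to two targets, the solution and the efficient estimator.

**Theorem 3.1 (Lower bound).** Consider any rule, under Assumptions 2.1 and 2.2. Let

$$(\bar u_t,\Gamma_0)=(u^\star,\Gamma)\qquad\text{or}\qquad(\bar u_t,\Gamma_0)=\big(\hat u_t,\operatorname{Cov}(z^\star-\gamma z^{\rm ex})\big).$$

Let $W\in\mathbb R^{k\times n}$ satisfy $W\Gamma_0W^T=I_k$, and put $\nu=\max_{\|y\|=1}\mathbb E|y^TWz^\star|$.

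(a) If $b<3a/2$, then for every $r>0$,

$$\limsup_{t\to\infty}P\big(\|W(u_t-\bar u_t)\|\le rs_t\big)\le\mathsf G_k(\nu r).\tag{6}$$

(b) For every $b>a$ and every deterministic $r_t=o(\sqrt{\beta_t}\wedge s_t)$, we have $P(\|W(u_t-\bar u_t)\|\le r_t)\to0$.

The proof is in Appendix C.1.

If $\Gamma_0=\Gamma$, which is always the case for $a<1$, then $\nu\le1$ by the Cauchy–Schwarz inequality. So (6) holds with the universal right-hand side $\mathsf G_k(r)$, a law with mean $k$. The unavoidable error therefore grows linearly in the number of coordinates, whereas the norm of a standard Gaussian grows like $\sqrt k$.

**Theorem 3.2 (Optimality of the constant).** Suppose Assumption 2.1 holds, $b<3a/2$, and $W\Gamma W^T=I_k$. There is a rule, which uses $u^\star$, with the following property. If it satisfies Assumption 2.2, then along $t=j!$ the vector $We_t/s_t$ converges weakly to the law with density proportional to $\exp(-\mathbb E|y^TWz^\star|)$.

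In particular, (6) with $\bar u_t=u^\star$ is then an equality for all $r$ whenever $\mathbb E|y^TWz^\star|$ is constant on the unit sphere. This always holds for $k=1$.

The proof is in Appendix C.2. Thus, for a linear functional $w$ with $w^T\Gamma w>0$, the most concentrated limit of $w^Te_t/s_t$ that any rule can produce is the Laplace law with scale $w^T\Gamma w/\mathbb E|w^Tz^\star|$.

### 3.2 A local asymptotic minimax bound

When $b=2a-1/2$, the scale $s_t$ has the same order as the statistical error. We show that the two errors must then be paid together.

Let $\phi(\xi)$ be a bounded, mean-zero, vector-valued function. Let $\mathbb E_{t,\mu}$ denote expectation when the samples are drawn from $(1+\mu^T\phi/\sqrt t)\,d\mathcal P$. The rule is the same function of the data for every $\mu$. By the implicit function theorem, the tilted problem has a KKT point

$$u^\star_{t,\mu}=u^\star+t^{-1/2}\,\mathbb E[z^{\rm ex}\phi^T]\mu+o(t^{-1/2}),$$

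uniformly for bounded $\mu$. For a continuous nondecreasing loss $\ell:[0,\infty)\to[0,1]$, define the local risk

$$\mathcal R=\sup_\phi\ \liminf_{t\to\infty}\ \sup_{\|\mu\|\le1}\mathbb E_{t,\mu}\,\ell\big(\sqrt t\,\|W(u_t-u^\star_{t,\mu})\|\big).$$

**Theorem 3.3 (Gaussian–Laplace minimax bound).** Suppose Assumptions 2.1 and 2.2 hold under $\mathcal P$, with $a<1$ and $b=2a-1/2$. Let $W\Gamma W^T=I_k$ and $W\Omega W^T=\omega^2I_k$ with $\omega>0$, and define $\nu$ as in Theorem 3.1. Then

$$\mathcal R\ge\mathbb E\,\ell\big(\|\omega Z_0+(c_1^2/c_2)Y_0\|\big),\tag{7}$$

where $Z_0\sim\mathcal N(0,I_k)$ and $Y_0$ is independent of $Z_0$ with density proportional to $e^{-\nu\|y\|}$.

The proof is in Appendix C.3. The matrix $W\Omega W^T$ is automatically a multiple of the identity if $k=1$ or if the solves are exact. The classical bound for unrestricted estimators is (7) without $Y_0$.

## 4 A Matching Rule and the Efficiency Threshold

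### 4.1 The steering rule

The rule maintains the average of the linearized past residuals, evaluated at the current iterate. With $J_i=J(u_i;\xi_i)$, set

$$\hat K_t=\frac1t\sum_{i<t}J_i,\qquad v_t=\frac1t\sum_{i<t}\big\{F(u_i;\xi_i)-J_iu_i\big\}+\hat K_tu_t.\tag{8}$$

It takes the long step when $z_t$ is a descent direction for the squared norm of this linearized residual. A switch keeps the test off until the residual is small. Let $\delta_t=\sqrt{\beta_t}\log^2(t+2)$.

> **Algorithm 1 (Steering rule)**
>
> **Input:** predictable matrices $Q_t\succ0$ that converge to a deterministic $Q\succ0$, for example $Q_t=I$.
>
> Start with the switch off and $\theta_0=0$. At each iteration $t\ge1$, after computing $z_t$:
> 1. Turn the switch on if $\|v_t\|_{Q_t}\le\delta_t/2$, and off if $\|v_t\|_{Q_t}>\delta_t$. Otherwise leave it unchanged.
> 2. Set $\theta_t=1$ if the switch is on and $v_t^TQ_t\hat K_tz_t<0$. Otherwise set $\theta_t=0$.

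With $Q_t=I$, the rule costs $O(n^2)$ operations per iteration, the same order as Hessian averaging. It uses no extra sample and solves no linear system. One exact solve with $\hat K_t$ at the end would also turn $v_t$ into an efficient estimator. The purpose of Algorithm 1 is to show that the stepsize alone can reach the lower bound.

A stepsize can only steer along directions that the solver produces, so we need a nondegeneracy condition.

**Assumption 4.1.** Either (i) $\Gamma\succ0$, or (ii) the solves are exact, $\Sigma\succ0$, and $\gamma\le1$.

Case (i) holds for Gaussian sketching vectors and every $\tau\ge1$. To see this, suppose $w^Tz^\star=0$ almost surely. By continuity, the identity then holds for some value $z^{\rm ex}\ne0$ and all nonzero sketches. Taking every sketch equal to $(K^\star)^{-1}y$ gives $(w^Ty)(y^Tz^{\rm ex})=0$ for all $y$, so $w=0$.

### 4.2 Convergence rate and limit law

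Call $Q$ *calibrated* if $\Gamma K^\star QK^\star\Gamma=\Gamma$. Examples are $Q=(K^\star\Gamma K^\star)^{-1}$ in case (i) and $Q=\operatorname{diag}(\Sigma^{-1},I)$ in case (ii). Any strongly consistent running estimate can serve as $Q_t$.

**Theorem 4.2 (Rate and limit law).** Run Algorithm 1 under Assumptions 2.1, 2.2 and 4.1, with $b<3a/2$.

(a) $u_t-\hat u_t=O_P(s_t)$.

(b) If $a<1$ and $Q$ is calibrated, then

$$\Big(\sqrt t(\hat u_t-u^\star),\ \frac{u_t-\hat u_t}{s_t}\Big)\Rightarrow(Z,Y).$$

Here $Z\sim\mathcal N(0,\Omega)$, and $Y$ is independent of $Z$ with density on $\operatorname{range}(\Gamma)$ proportional to $\exp(-\mathbb E|y^T\Gamma^\dagger z^\star|)$.

(c) In the setting of (b), suppose also that case (ii) holds, $\nabla f(x^\star;\xi)$ is Gaussian, and $W\Gamma W^T=I_d$. Then (6) with $\bar u_t=\hat u_t$ is an equality for all $r$. If $b=2a-1/2$, then (7) is an equality as well.

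The proof is in Appendix D.1. Unlike the Gaussian limit of Na and Mahoney, the law of $Y$ is not determined by the covariance of the direction. It involves the first absolute moments of all one-dimensional projections.

### 4.3 The efficiency threshold

**Theorem 4.3 (Efficiency of the last iterate).** Suppose Assumption 2.1 holds.

(a) If $b<2a-1/2$, then Algorithm 1 is efficient under Assumptions 2.2 and 4.1.

(b) If $b\ge2a-1/2$, then no rule satisfying Assumption 2.2 is efficient, unless $a=c_1=1$ and $z^\star=z^{\rm ex}$ almost surely.

The proof is in Appendix D.2.

For the quadratic programs of Lemma 2.3(a), Assumption 2.2 holds automatically. There, one Gaussian sketch per sample suffices for an efficient last iterate whenever $1/2<a<1$ and $a<b<2a-1/2$. The customary gap $\chi_t\asymp\beta_t^2$ always falls under part (b).

## 5 Conclusion

For convergent runs with nondegenerate noise, the best safeguarded stepsize tracks the efficient estimator at distance exactly of order $\beta_t^2/\chi_t$, provided $b<3a/2$ and the classical case is excluded. Efficiency begins where this distance falls below $t^{-1/2}$. So the rate $\sqrt{\beta_t}$ of Na and Mahoney cannot be improved by any rule when $b\ge3a/2$. When $b<3a/2$ and $a<1$, it can be improved polynomially.

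All results are asymptotic in fixed dimension, and we have not studied finite-sample performance. Two questions remain open. One is the optimal constant for $k\ge2$ when $\mathbb E|y^TWz^\star|$ varies over the sphere. The other is the best rate when the sketches leave $\Gamma$ singular, where our lower bounds still apply but our upper bound does not.

## References

V. E. Beneš, L. A. Shepp, and H. S. Witsenhausen. Some solvable stochastic control problems. *Stochastics*, 4, 1980.

A. S. Berahas, F. E. Curtis, D. Robinson, and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM J. Optim.*, 31, 2021.

S. G. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 52, 2024.

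X. Du, W. Zhu, W. B. Wu, and S. Na. Online statistical inference of constrained stochastic optimization via random scaling. arXiv:2505.18327, 2025.

J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 49, 2021.

R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields*, 174, 2019.

B. Efron. Forcing a sequential experiment to be balanced. *Biometrika*, 58, 1971.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36, 2015.

N. Ikeda and S. Watanabe. A comparison theorem for solutions of stochastic differential equations and its applications. *Osaka J. Math.*, 14, 1977.

H. Kesten. Accelerated stochastic approximation. *Ann. Math. Statist.*, 29, 1958.

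W. Kuang, M. Anitescu, and S. Na. Online covariance matrix estimation in sketched Newton methods. arXiv:2502.07114, 2025.

S. Na and M. W. Mahoney. Asymptotic convergence rate and statistical inference for stochastic sequential quadratic programming. arXiv:2205.13687, 2022. Later retitled *Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming*; we use the original numbering.

F. Otto and C. Villani. Comment on "Hypercontractivity of Hamilton–Jacobi equations". *J. Math. Pures Appl.*, 80, 2001.

Y. Peres, K. Talwar, and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures Algorithms*, 47, 2015.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. *ICML*, 2016.

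H. Wang, X. Du, and S. Na. Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436, 2026.

H. Wang, J. Ye, and S. Na. A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671, 2026.

J. Ye and S. Na. Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687, 2026.

## A Auxiliary Lemmas

A *noise sequence* is an adapted sequence with $\mathbb E_t\eta_t=0$ and $\limsup\mathbb E_t\|\eta_t\|^4<C$ for a deterministic $C$. Multiplying $\eta_t$ by $\mathbf 1\{\mathbb E_t\|\eta_t\|^4\le C\}$ changes only finitely many terms. In moment computations we may therefore assume the bound for all $t$.

Fix $\kappa$ with $\gamma/2<\kappa<\lambda_{\min}(A)$. Since $\sqrt{\beta_t/\beta_{t+1}}=1+(\gamma/2+o(1))\beta_t$, for large $t$ we have

$$(1-\kappa\beta_t)\sqrt{\beta_t}\le(1-\kappa_0\beta_t)\sqrt{\beta_{t+1}},\qquad(1-\kappa\beta_t)\delta_t\le(1-\kappa_0\beta_t)\delta_{t+1}.\tag{A.1}$$

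If $a<b<3a/2$, comparing exponents gives

$$\beta_t\delta_t=o(\chi_t),\qquad\delta_t=o(t\chi_t),\qquad\delta_t^2\log t=o(s_t),\qquad s_t=o(\sqrt{\beta_t}).\tag{A.2}$$

We use two elementary facts.

**(R)** Suppose $q_t,\epsilon_t\ge0$, the series $\sum d_t$ converges, and $q_{t+1}\le(1-\kappa_0\beta_t)q_t+\beta_t\epsilon_t+d_t$. Then $\limsup q_t\le\limsup\epsilon_t/\kappa_0$. To see this, iterate the inequality for $q_t+\sum_{i\ge t}d_i$.

**(S)** Let $d_i$ be martingale differences with $\mathbb E_i\|d_i\|^2=O(\omega_i^2)$, where $\omega_i\equiv1$ or $\omega_i=\delta_i$. Then $\frac1t\sum_{i<t}d_i=o(\omega_t\delta_t)$. Indeed, $\sum_{i\ge2}d_i/(\omega_i\sqrt i\log i)$ converges, Kronecker's lemma applies, and $t^{-1/2}\log t=o(\delta_t)$.

**Lemma A.1.** Let $\eta_t$ be a noise sequence, $M_0=0$, and $M_{t+1}=(1-\kappa\beta_t)M_t+\beta_t\eta_t$. Then $M_t=O(\sqrt{\beta_t}\log t)=o(\delta_t)$.

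*Proof.* We treat one coordinate. Let $\eta_t'=\eta_t\mathbf 1\{|\eta_t|\le\beta_t^{-1/2}\}$. Since $P(\eta_t'\ne\eta_t)\le C\beta_t^2$, the two sequences eventually agree. Also $|\mathbb E_t\eta_t'|\le C\beta_t^{3/2}$.

Restart the recursion from zero at a large deterministic time, with $\eta_t'$ in place of $\eta_t$. By (A.1), this changes $M_t$ by $O(\sqrt{\beta_t})$. The rescaled sequence $y_t=M_t/\sqrt{\beta_t}$ then satisfies $y_{t+1}=a_ty_t+d_t$, where

$$0\le a_t\le1-\kappa_0\beta_t,\qquad|d_t|\le2,\qquad|\mathbb E_td_t|+\mathbb E_td_t^2\le C\beta_t.$$

Jensen's inequality gives $\log\mathbb Ee^{\pm y_{t+1}}\le a_t\log\mathbb Ee^{\pm y_t}+C\beta_t$. Hence $\sup_t\mathbb Ee^{|y_t|}<\infty$, and the Borel–Cantelli lemma gives $|y_t|\le2\log t$ eventually. ∎

The next lemma describes a short window before time $t$. Let $\varrho_t$ be deterministic with $\beta_t=o(\varrho_t)$ and $\varrho_t=o(\sqrt{\beta_t})$. For fixed $L\ge0$, put

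$$N_t=(\varrho_t/\beta_t)^2,\qquad t_0=t-\lfloor LN_t\rfloor.\tag{A.3}$$

Then $N_t\to\infty$, $N_t\beta_t\to0$, and $N_t=o(t)$. In particular $\beta_i/\beta_t\to1$ and $\chi_i/\chi_t\to1$, uniformly for $t_0\le i\le t$.

**Lemma A.2.** Let $\eta_i$ be a noise sequence in $\mathbb R^k$ with $\mathbb E_i\eta_i\eta_i^T\to I$. Let $p_{t,i}$ be $\mathcal F_{i-1}$-measurable with $\max_{t_0\le i<t}\|p_{t,i}\|\le\bar p+o_P(1)$. Let $V_t$ be tight and $\mathcal F_{t_0-1}$-measurable. For $0\le r\le L$, define

$$B_t(r)=\frac1{\varrho_t}\sum_{t_0\le i<t_0+\lfloor rN_t\rfloor}\beta_i\eta_i,\qquad P_t(r)=\frac1{N_t}\sum_{t_0\le i<t_0+\lfloor rN_t\rfloor}p_{t,i}.$$

Then $(V_t,B_t,P_t)$ is tight. In every weak limit $(V,B,P)$, the process $B$ is a standard Brownian motion for the filtration generated by the triple, with $V$ known at time zero. Moreover $P(r)=\int_0^rp$ for a progressively measurable $p$ with $\|p\|\le\bar p$.

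*Proof.* The predictable covariance of $B_t(r)$ tends to $rI$, and the fourth moment bound gives the Lindeberg condition. So $B_t$ converges to Brownian motion by the martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4). The processes $P_t$ are tight, and their limits are $\bar p$-Lipschitz.

An increment of $B_t$ after time $r$ is orthogonal to every bounded function of $V_t$ and the two paths up to time $r$. Since $B_t$ is bounded in $L^2$, this passes to the limit. Thus $B$ is a martingale for the joint filtration, and Lévy's characterization applies. ∎

**Lemma A.3.** Let $B$ be a $k$-dimensional Brownian motion for a filtration $(\mathcal G_r)$. Let $X(r)=X(0)+B(r)-\int_0^rp$, with $X(0)$ $\mathcal G_0$-measurable and $p$ progressively measurable.

(a) Let $h$ be a norm, and let $\pi\propto e^{-2h}$. If $p(r)\in\partial h(X(r))$ for almost every $r$, then for every bounded Lipschitz $\varphi$,

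$$\big|\mathbb E[\varphi(X(L))\mid\mathcal G_0]-\pi(\varphi)\big|\le C_{h,\varphi}(1+\|X(0)\|)/\sqrt L.$$

(b) If $\|p\|\le\nu/2$ with $\nu>0$, then $P(\|X(L)\|\le r\mid\mathcal G_0)\le\psi_L(r)$. The function $\psi_L$ depends only on $(k,\nu,L)$, and $\psi_L(r)\to\mathsf G_k(\nu r)$ as $L\to\infty$.

*Proof.* (a) Mollify $h$ to a smooth convex $h_\epsilon$ with Lipschitz gradient and $|h_\epsilon-h|\le\epsilon$. Let $dX^\epsilon=-\nabla h_\epsilon(X^\epsilon)\,dr+dB$ with $X^\epsilon(0)=X(0)$. The two subgradient inequalities give

$$\frac{d}{dr}\|X-X^\epsilon\|^2\le2\{h(X^\epsilon)-h(X)+h_\epsilon(X)-h_\epsilon(X^\epsilon)\}\le4\epsilon.$$

Let $\pi_\epsilon\propto e^{-2h_\epsilon}$. We use the entropy bound for Langevin diffusions with a smooth convex potential (Bobkov et al., 2001; Otto and Villani, 2001). It states that, when $X^\epsilon(0)=y$, the relative entropy of the law of $X^\epsilon(L)$ with respect to $\pi_\epsilon$ is at most $\frac1{2L}\int\|y-y'\|^2\pi_\epsilon(dy')$.

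Apply Pinsker's inequality and let $\epsilon\to0$. The claim follows because the density ratio $\pi_\epsilon/\pi$ tends to one uniformly.

(b) Let $\rho=\|X\|^2$. By Itô's formula, $d\rho=(k-2X^Tp)\,dr+2\sqrt\rho\,dB'$ for a scalar $(\mathcal G_r)$-Brownian motion $B'$. The drift is at least $k-\nu\sqrt\rho$. Compare $\rho$ with a nonnegative solution of

$$d\rho_0=(k-\nu\sqrt{\rho_0})\,dr+2\sqrt{\rho_0}\,dB',\qquad\rho_0(0)=0.\tag{A.4}$$

We have $d\langle\rho_0-\rho\rangle\le4|\rho_0-\rho|\,dr$, so $\rho_0-\rho$ has no local time at zero (Revuz and Yor, 1999, Lemma IX.3.3). Its drift is nonpositive on $\{\rho_0>\rho\}$. By Tanaka's formula, $(\rho_0-\rho)_+$ is a nonnegative local supermartingale started at zero. Hence $\rho\ge\rho_0$.

The same argument gives pathwise uniqueness for (A.4). By Girsanov's theorem, there is a process $X^\circ$ started at zero with $p=(\nu/2)X^\circ/\|X^\circ\|$, where $0/0=0$. Then $\|X^\circ\|^2$ is a weak solution of (A.4). By the Yamada–Watanabe theorem, $\rho_0$ exists as a function of $B'$. It is therefore independent of $\mathcal G_0$, and it has the law of $\|X^\circ\|^2$.

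Put $\psi_L(r)=P(\|X^\circ(L)\|\le r)$. Part (a) with $h=\frac\nu2\|\cdot\|$ shows that $X^\circ(L)$ converges to the law $\propto e^{-\nu\|y\|}$. Under this law, $\nu\|y\|$ has distribution function $\mathsf G_k$. ∎

The last lemma analyzes a process that is pushed toward the origin as hard as possible. It uses (A.3) with $\varrho_t=s_t$, so that $N_t\chi_t=s_t$.

**Lemma A.4.** Let $b<3a/2$, and let $h$ be a norm on $\mathbb R^k$. Suppose $X_{t+1}=X_t-\chi_tp_t+\beta_t\eta_t$, where $X_t$ and $p_t$ are predictable and $\eta_t$ is a noise sequence. Suppose that some times are marked *active*, and that

$$\begin{aligned}y^Tp_t&\le h(y)+o(1)\|y\|&&\text{uniformly in }y,\\X_t^Tp_t&\ge h(X_t)-o(1)(\|X_t\|+s_t)&&\text{at active times.}\end{aligned}\tag{A.5}$$

Then there are constants $C_0,\kappa_1>0$ for which the following hold.

(a) There is a process $R_t=\|X_t\|+o(\delta_t)$ with $R_{t+1}-R_t=O(\beta_t)$. It satisfies $R_{t+1}\le R_t-\kappa_1\chi_t$ at all large active times with $\|X_t\|>C_0s_t$.

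(b) Let $\mathcal T$ be a deterministic infinite set of times. Suppose that for each $L$, almost surely for all large $t\in\mathcal T$, there is $\sigma\in[t/2,t_0]$ such that $\|X_\sigma\|\le C_0s_\sigma$ and all times in $[\sigma,t)$ are active. Then $X_t/s_t$ is tight along $\mathcal T$.

(c) Suppose in addition that $\mathbb E_t\eta_t\eta_t^T\to I$. Then $X_t/s_t\Rightarrow\pi\propto e^{-2h}$ along $\mathcal T$. Moreover, $X_t/s_t$ is asymptotically independent of $t^{-1/2}\sum_{i<t}\phi(\xi_i)$ for every mean-zero, square-integrable, vector-valued $\phi$.

*Proof.* (a) Choose $\kappa_1$ with $h\ge4\kappa_1\|\cdot\|$. By (A.5), $\|p_t\|\le C$ eventually. So $D_t=X_{t+1}-X_t$ eventually satisfies $\mathbb E_t\|D_t\|^2\le C\beta_t^2$. For $X_t\ne0$, concavity of the square root gives

$$\|X_{t+1}\|\le\|X_t\|+\frac{X_t^TD_t}{\|X_t\|}+\frac{\|D_t\|^2}{2\|X_t\|}.$$

Take $C_0\ge1$ large. At large active times with $\|X_t\|>C_0s_t$, the identity $\beta_t^2/s_t=\chi_t$ yields

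$$\mathbb E_t\|X_{t+1}\|-\|X_t\|\le\chi_t\{-4\kappa_1+o(1)+C/C_0\}\le-2\kappa_1\chi_t.\tag{A.6}$$

At all times, the left side of (A.6) is $O(\beta_t)$.

Define a noise sequence by $\beta_t\zeta_t=\|X_{t+1}\|-\mathbb E_t\|X_{t+1}\|$. Let $M_t$ be the process that Lemma A.1 associates with $\zeta_t$, and set $R_t=\|X_t\|-M_t$. Then

$$R_{t+1}-R_t=\mathbb E_t\|X_{t+1}\|-\|X_t\|+\kappa\beta_tM_t.$$

The last term is $o(\chi_t)$ by (A.2), which proves (a).

(b) Let $\sigma$ be the last time up to $t_0$ with $\|X_\sigma\|\le C_0s_\sigma$. Sum (A.6) over $\sigma<i<t_0$, and bound the mean increment at $\sigma$ by $O(\beta_t)=o(s_t)$. With probability tending to one, this gives

$$\|X_{t_0}\|\le Cs_t+\max_{t/2\le\sigma\le t_0}\ \sum_{\sigma\le i<t_0}(\beta_i\zeta_i-2\kappa_1\chi_i).$$

Group the values of $\sigma$ according to $(2^j-1)N_t\le t_0-\sigma<(2^{j+1}-1)N_t$, for $j\ge0$. In group $j$, the subtracted drift is at least $2\kappa_1(2^j-1)s_t$. The martingale sums have variance at most $C2^jN_t\beta_t^2=C2^js_t^2$. By Kolmogorov's maximal inequality, the maximum exceeds $rs_t$ with probability at most

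$$\sum_{j\ge0}\frac{C2^j}{\{r+2\kappa_1(2^j-1)\}^2}.$$

This tends to zero as $r\to\infty$ and does not depend on $L$. Therefore

$$\lim_{r\to\infty}\ \sup_{L\ge0}\ \limsup_{t\in\mathcal T}P(\|X_{t_0}\|>rs_t)=0.\tag{A.7}$$

The case $L=0$ is (b).

(c) Apply Lemma A.2 with $p_{t,i}=(\chi_i/\chi_t)p_i$ and

$$V_t=\Big(X_{t_0}/s_t,\ t^{-1/2}\sum_{i<t_0}\phi(\xi_i)\Big).$$

The second entry differs from the full normalized sum by $o_P(1)$, because $N_t=o(t)$. Along a subsequence, $X_{t_0+\lfloor rN_t\rfloor}/s_t$ converges to $X(r)=X(0)+B(r)-\int_0^rp$.

With probability tending to one, all times in the window are active. Then (A.5) gives, for each $y$,

$$(y-X_i/s_t)^Tp_{t,i}\le h(y)-h(X_i/s_t)+o(1)(1+\|y\|+\|X_i\|/s_t).$$

Sum this over a subinterval of the window, divide by $N_t$, and pass to the limit. The passage is valid because the limit paths are continuous and $P_t$ has bounded total variation. We obtain

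$$\int_{r_1}^{r_2}(y-X)^Tp\,dr\le\int_{r_1}^{r_2}\{h(y)-h(X)\}\,dr$$

for all rational $y$ and rational $r_1<r_2$ in $[0,L]$. Hence $p\in\partial h(X)$ almost everywhere.

Lemma A.3(a) now applies conditionally on $V$. By (A.7), the laws of $X(0)$ are tight uniformly in $L$. Letting $L\to\infty$ proves both claims. ∎

## B Proofs of Section 2

Throughout, set $\eta_t=z_t-\mathbb E_tz_t+(\chi_t/\beta_t)(\theta_tz_t-g_t)$, so that

$$e_{t+1}=e_t+\beta_t\mathbb E_tz_t+\chi_tg_t+\beta_t\eta_t.\tag{B.1}$$

### B.1 Proof of Lemma 2.3

(a) For $t\ge1$ we have $K_t=K^\star$, $\mathbb E_tz_t=-Ae_t$, and $\mathbb E_t\|z_t\|^2\le C(1+\|e_t\|^2)$. Since $\chi_t=o(\beta_t)$, (B.1) gives for large $t$

$$\mathbb E\|e_{t+1}\|^2\le(1-\kappa_0\beta_t)\mathbb E\|e_t\|^2+o(\beta_t).$$

So $\mathbb E\|\eta_t\|^2$ is bounded and $\sum\beta_t\eta_t$ converges almost surely. The sequence $e_t'=e_t+\sum_{i\ge t}\beta_i\eta_i$ satisfies $\|e_{t+1}'\|\le(1-\kappa_0\beta_t)\|e_t'\|+o(\beta_t)$. Fact (R) gives $e_t\to0$.

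(b) Here $\mathbb E_t\|z_t\|^2\le C$. Hence the martingale parts of $\Phi(u_t)$ and of $\sum_{i<t}\|u_{i+1}-u_i\|$ are bounded in $L^2$ and converge. As $\sigma\to\infty$, uniformly in $t>\sigma$,

$$\Phi(u_t)-\Phi(u_\sigma)\le o(1)-\sum_{\sigma\le i<t}\beta_i\{\kappa_0\|\nabla\mathcal L(u_i)\|^2-o(1)\},\qquad\|u_t-u_\sigma\|\le o(1)+C\sum_{\sigma\le i<t}\beta_i.$$

Fix $0<\epsilon'<\epsilon$. On the compact set, $\Phi$ is bounded and $\|\nabla\mathcal L\|$ is bounded away from zero outside the $\epsilon'$-ball about $u^\star$. By the first inequality, this ball is visited infinitely often.

Suppose $\|e_i\|$ exceeds $2\epsilon$ between two late consecutive visits. By the second inequality, the intermediate times with $\|e_i\|\ge\epsilon$ have $\sum\beta_i\ge\epsilon/(2C)$. So $\Phi$ drops between the visits by a positive amount that does not depend on $\epsilon'$. But its values at the two visits differ by at most $C\epsilon'$, a contradiction for small $\epsilon'$. Thus $\limsup\|e_t\|\le2\epsilon$ for every $\epsilon$. ∎

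### B.2 Proof of Lemma 2.4

By (S) and Assumption 2.2, $K_t\to K^\star$ and $\hat K_t\to K^\star$. Write (2) as $z_t=-T_t(K_t)F(u_t;\xi_t)$. For fixed sketches, $T_t(K)$ is continuous at every invertible $K$, because $\Pi(K,S)$ projects onto the image under $K$ of a fixed subspace. Also $\|T_t(K)\|\le2\|K^{-1}\|$.

Assumption 2.1 gives $\mathbb E\|F(u;\xi)-F(u^\star;\xi)\|^2\le C\|u-u^\star\|^2$ near $u^\star$. By independence and dominated convergence,

$$\mathbb E_t\|z_t-z_t^\star\|^2\to0,\qquad\limsup\mathbb E_t\|z_t\|^4<C.$$

Furthermore $\mathbb E_tz_t=-A_te_t$, where $A_t=\mathbb E_t[T_t(K_t)]\int_0^1\nabla^2\mathcal L(u^\star+re_t)\,dr\to A$. Together with (B.1), this proves (5) and (a).

Since $\mathbb Ez^\star=0$, we have $\mathbb E(w^Tz^\star)_\pm=H(w)$. Hence $\mathbb E_t(w^Tz_t)_\pm=H(w)+o(1)\|w\|$, uniformly in $w$. Part (b) follows, because $\theta_tw^Tz_t\le(w^Tz_t)_+$ for every rule, and $-\theta_tw_t^Tz_t=(w_t^Tz_t)_-$ for the stated rule.

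For (c), fix a large $t_1$. Let $\mathcal E_t\in\mathcal F_{t-1}$ be the event that, for all $t_1\le i\le t$,

$$\|I-\beta_iA_i\|\le1-\kappa\beta_i,\qquad\|e_i\|+\|g_i\|+\mathbb E_i\|\eta_i\|^2\le C.$$

The probability that every $\mathcal E_t$ holds tends to one as $t_1\to\infty$. Take $\gamma/2<\kappa'<\kappa$. By (5) and Young's inequality, $m_t=\mathbb E[\|e_t\|^2\mathbf 1_{\mathcal E_t}]$ satisfies

$$m_{t+1}\le(1-2\kappa'\beta_t)m_t+C\beta_t(\beta_t+\chi_t^2/\beta_t^2).$$

The sequence $\omega_t=(t+1)^{-\min(a,\,2b-2a)}$ has $\omega_t/\omega_{t+1}\le1+(\gamma+o(1))\beta_t$. Applying (R) to $m_t/\omega_t$ gives $m_t=O(\omega_t)$, which proves (c). ∎

We record one consequence of (5). Let $M_t$ be the process that Lemma A.1 associates with $\eta_t$, and set $q_t=\|e_t-M_t\|/\delta_t$. Then

$$e_{t+1}-M_{t+1}=(I-\beta_tA_t)(e_t-M_t)+\chi_tg_t+\beta_t(\kappa I-A_t)M_t.$$

By (A.1) and Lemma A.1, for large $t$,

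$$\|e_t\|/\delta_t=q_t+o(1),\qquad q_{t+1}\le(1-\kappa_0\beta_t)q_t+o(\beta_t)+\chi_t\|g_t\|/\delta_{t+1}.\tag{B.2}$$

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

We may assume $\nu>0$; otherwise replace it by a positive number that tends to zero at the end. Let $\varrho_t\le s_t$ be a scale as in (A.3), and fix $L>0$.

We prove a conditional bound. For all $\mathcal F_{t_0-1}$-measurable $y_t\in\mathbb R^k$ and $\Lambda_t\in[0,1]$,

$$\limsup_{t\to\infty}\mathbb E\Big[\Lambda_t\Big(\mathbf 1\big\{\|W(u_t-\bar u_t)/\varrho_t-y_t\|\le r\big\}-\psi_L(r)\Big)\Big]\le0.\tag{C.1}$$

**Step 1: freezing the Newton drift.** Sums in this proof run over $t_0\le i<t$. Both $\sqrt{\beta_t}$ and $\chi_t/\beta_t$ are $O(\beta_t/\varrho_t)$. So Lemma 2.4(c) gives $N_t\beta_t\|e_{t_0}\|=O_P(\varrho_t)$.

Let $D=\max_{t_0\le i\le t}\|e_i-e_{t_0}\|$. By (5), Doob's inequality and $N_t\chi_t\le\varrho_t$,

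$$D\le O_P(N_t\beta_t)(\|e_{t_0}\|+D)+O_P(\varrho_t).$$

Since $N_t\beta_t\to0$, this gives $D=O_P(\varrho_t)$. Since $A_i\to A$, it follows that

$$\sum\beta_iA_ie_i=\Big(\sum\beta_i\Big)Ae_{t_0}+o_P(\varrho_t).$$

The main term is $\mathcal F_{t_0-1}$-measurable.

**Step 2: the moving target.** Uniformly in the window, $1/t-\gamma\beta_i=o(\beta_t)$. Hence

$$\hat u_t-u^\star=\frac{t_0}t(\hat u_{t_0}-u^\star)+\sum\gamma\beta_iz_i^{\rm ex}+o_P(\varrho_t).$$

For either target we therefore have

$$W(u_t-\bar u_t)/\varrho_t-y_t=X_t^0+B_t(L)-P_t(L)+o_P(1),$$

where $X_t^0$ is $\mathcal F_{t_0-1}$-measurable and $B_t,P_t$ are as in Lemma A.2.

The noise is $W\eta_i$ for the first target and $W(\eta_i-\gamma z_i^{\rm ex})$ for the second. Its conditional covariance tends to $W\Gamma_0W^T=I$. The control is $p_{t,i}=-(N_t\chi_i/\varrho_t)Wg_i$. By Lemma 2.4(b),

$$\|p_{t,i}\|\le\max_{\|y\|=1}H(W^Ty)+o(1)=\nu/2+o(1).$$

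**Step 3: comparison.** Fix $R>0$ and apply Lemma A.2 with $V_t=(\Lambda_t,X_t^0)\mathbf 1\{\|X_t^0\|\le R\}$. By the portmanteau theorem and Lemma A.3(b), the contribution of $\{\|X_t^0\|\le R\}$ to (C.1) has nonpositive upper limit.

On the complement, the event in (C.1) requires $\|B_t(L)\|\ge R-r-\nu L/2-o_P(1)$. The limiting probability of this tends to zero as $R\to\infty$. This proves (C.1).

For (a), take $\varrho_t=s_t$, $y_t=0$ and $\Lambda_t=1$, and let $L\to\infty$.

For (b), note that $\beta_t=o(\sqrt{\beta_t}\wedge s_t)$. So we can choose $\varrho_t$ with $r_t\vee\beta_t=o(\varrho_t)$ and $\varrho_t=o(\sqrt{\beta_t}\wedge s_t)$. The same argument bounds the upper limit of the probability by $\mathsf G_k(\nu r)$ for every $r>0$. Let $r\to0$. ∎

### C.2 Proof of Theorem 3.2

Let $T_j=j!$ and $l_j=\lceil\delta_{T_j}/\chi_{T_j}\rceil$. By (A.2), $l_j=o(T_j)$ and $l_j/N_{T_j}\to\infty$. Call a time active if it lies in a block $[T_j-l_j,T_j)$. Set $X_t=We_t$ and use the rule

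$$\theta_t=\mathbf 1\{t\text{ is active and }X_t^TWz_t<0\}.$$

Outside the blocks $g_t=0$. Within one block, the last term of (B.2) sums to at most $C$. The sum of $\beta_t$ between consecutive blocks tends to infinity, because $T_{j+1}/T_j\to\infty$. Hence $e_t=O(\delta_t)$ at all times, and $e_t=o(\delta_t)$ at the starts of the blocks.

By (5) and (A.2), $X_{t+1}=X_t-\chi_tp_t+\beta_tW\eta_t$ with $p_t=-Wg_t+o(1)$. Lemma 2.4(b) gives (A.5) with $h(y)=H(W^Ty)$. This is a norm because $W\Gamma W^T=I$.

The process $R_t$ of Lemma A.4(a) is $o(\delta_t)$ at the start of a block, and it is always at least $-o(\delta_t)$. If $\|X_t\|>C_0s_t$ held throughout the first half of a late block, $R_t$ would fall by at least $\kappa_1\delta_{T_j}/3$. This is impossible.

So the hypothesis of Lemma A.4(b) holds for $\mathcal T=\{T_j\}$, and Lemma A.4(c) gives the stated limit. If $\mathbb E|y^TWz^\star|=\nu\|y\|$, the limit assigns probability $\mathsf G_k(\nu r)$ to the ball of radius $r$. ∎

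### C.3 Proof of Theorem 3.3

Let $\varsigma=c_1^2/c_2=\lim\sqrt t\,s_t$. Define $\tilde\ell(\|y\|)=\mathbb E\,\ell(\|y+\omega Z_0\|)$. This function is nondecreasing by Anderson's inequality. Both $\ell$ and $\tilde\ell$ are uniformly continuous.

Fix $\epsilon>0$. Choose a bounded mean-zero $\phi$ with $\mathbb E\phi\phi^T=I_k$ that is close in $L^2$ to $Wz^{\rm ex}/\omega$. Then $D=\mathbb E[Wz^{\rm ex}\phi^T]$ is close to $\omega I$. Give $\mu$ the prior $\pi_0=\mathcal N(0,\frac\vartheta{1-\vartheta}I)$, with $\vartheta<1$ close to one. We can arrange that

$$\sup_y\big|\mathbb E\,\ell(\|y-\sqrt\vartheta DZ_0\|)-\tilde\ell(\|y\|)\big|\le\epsilon.\tag{C.2}$$

Let $V_t=t^{-1/2}\sum_{i<t}\phi(\xi_i)$. Since $\phi$ is bounded, the likelihood ratio of the tilted sample is $\exp\{\mu^TV_t-\|\mu\|^2/2+o_P(1)\}$. Take a continuous, compactly supported function $\varphi:\mathbb R^k\to[0,1]$ such that

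$$\Lambda(y):=\varphi(y)\int e^{\mu^Ty-\|\mu\|^2/2}\pi_0(d\mu)\qquad\text{satisfies}\qquad1-\epsilon\le\mathbb E\Lambda(Z_0)\le1.$$

For each fixed $\mu$, the risk at $\mu$ is at least $I_t(\mu)-o(1)$, where

$$I_t(\mu)=\mathbb E\Big[\varphi(V_t)\,e^{\mu^TV_t-\|\mu\|^2/2}\,\ell\big(\|\sqrt t\,We_t-D\mu\|\big)\Big].$$

The numbers $I_t(\mu)$ are uniformly bounded, and $\limsup_tI_t(\mu)\le1$. Since $\phi$ may be rescaled in the definition of $\mathcal R$, the supremum there covers a ball of prior mass at least $1-\epsilon$. By dominated convergence,

$$\mathcal R\ge\liminf_t\int I_t\,d\pi_0-\epsilon.$$

The measure $e^{\mu^Ty-\|\mu\|^2/2}\pi_0(d\mu)$ is proportional to $\mathcal N(\vartheta y,\vartheta I)$. With (C.2), this gives

$$\mathcal R\ge\liminf_t\mathbb E\Big[\Lambda(V_t)\,\tilde\ell\big(\|\sqrt t\,We_t-\vartheta DV_t\|\big)\Big]-2\epsilon.$$

Fix $L$ and take $\varrho_t=s_t$, which is allowed because $2a-1/2<3a/2$. Replace $V_t$ by $V_t'=t^{-1/2}\sum_{i<t_0}\phi(\xi_i)$. This changes the expectation by $o(1)$, and it makes both the weight and the center $\mathcal F_{t_0-1}$-measurable.

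Write $\tilde\ell(\varsigma x)=\tilde\ell(0)+\int_0^\infty\mathbf 1\{x>r\}\,d\tilde\ell(\varsigma r)$. Apply (C.1) with weight proportional to $\Lambda(V_t')$ and center $y_t=\vartheta DV_t'/(\sqrt t\,s_t)$. Fatou's lemma yields

$$\mathcal R\ge(1-\epsilon)\Big\{\tilde\ell(0)+\int_0^\infty(1-\psi_L(r))\,d\tilde\ell(\varsigma r)\Big\}-2\epsilon.$$

As $L\to\infty$, the expression in braces tends to $\mathbb E\tilde\ell(\varsigma\|Y_0\|)$, which is the right side of (7). Let $\epsilon\to0$. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 4.2

**Step 1: $e_t=O(\delta_t)$.** Let $r_i=F(u_i;\xi_i)-F(u^\star;\xi_i)-J_ie_i$. By (8),

$$v_t=\hat K_te_t-K^\star(\hat u_t-u^\star)+\frac1t\sum_{i<t}r_i.\tag{D.1}$$

Assumption 2.1 gives $\|\mathbb E_ir_i\|+\mathbb E_i\|r_i\|^2=O(\|e_i\|^2)$. By (S), $\hat u_t-u^\star=o(\delta_t)$, and

$$\|v_t-\hat K_te_t\|\le o(\delta_t)+O\Big(\frac1t\sum_{i<t}\|e_i\|^2\Big).$$

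Let $\bar q_t=1+\max_{i\le t}q_i$, with $q_i$ as in (B.2). We have $e_i\to0$, and $\sum_{i<t}\delta_i$ diverges and is $O(t\delta_t)$. Therefore

$$\frac1t\sum_{i<t}\|e_i\|^2\le O(\bar q_t)\,\frac1t\sum_{i<t}\delta_i\|e_i\|=o(\delta_t)\,\bar q_t.$$

Suppose the switch is on at a large time $t$. Then $v_t=O(\delta_t)$, and $\hat K_t\to K^\star$ gives $q_t\le C+o(1)\bar q_t$. By (B.2), $q_{t+1}\le C+\bar q_t/2$.

If instead the switch is off, then $g_t=0$ and (B.2) gives $q_{t+1}\le q_t\vee1$. In both cases $\bar q_{t+1}\le\bar q_t\vee(C+\bar q_t/2)$, so $\bar q_t$ is bounded.

**Step 2: the residual measures the gap to $\hat u_t$.** By Step 1 and (S), $\hat K_t-K^\star=O(\delta_t)$ and $\frac1t\sum_{i<t}r_i=O(\delta_t^2\log t)$. So (D.1) and (A.2) give

$$v_t=K^\star(u_t-\hat u_t)+o(s_t).\tag{D.2}$$

**Step 3: the gap lies within $o(s_t)$ of $\mathcal V=\operatorname{range}(\Gamma)$.** In case (i) of Assumption 4.1 there is nothing to prove.

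In case (ii), $K^\star\mathcal V=\mathbb R^d\times\{0\}$. The last $m$ coordinates of $K^\star(u_t-\hat u_t)$ equal $c(x_t)+O(\|e_t\|^2)$. By (A.2), it suffices to show that $c(x_t)=o(s_t)$.

An exact solve satisfies the linearized constraint, so

$$c(x_{t+1})=(1-\bar\alpha_t)c(x_t)+O(\beta_t^2\|z_t\|^2).$$

Also $s_t/s_{t+1}=1+\{(2a-b)\gamma+o(1)\}\beta_t$, and $(2a-b)\gamma<1$. Hence, for large $t$,

$$\frac{\|c(x_{t+1})\|}{s_{t+1}}\le(1-\kappa_0\beta_t)\frac{\|c(x_t)\|}{s_t}+C\chi_t\|z_t\|^2.$$

The series $\sum\chi_t(\|z_t\|^2-\mathbb E_t\|z_t\|^2)$ converges by the fourth moment bound, and $\chi_t\mathbb E_t\|z_t\|^2=o(\beta_t)$. Fact (R) gives $c(x_t)=o(s_t)$.

**Step 4: verification of (A.5).** Let $k=\dim\mathcal V$. Let $U\in\mathbb R^{n\times k}$ have orthonormal columns that span $Q^{1/2}K^\star\mathcal V$. Put

$$W_Q=U^TQ^{1/2}K^\star,\qquad X_t=W_Q(u_t-\hat u_t),\qquad h(y)=H(W_Q^Ty).$$

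Since $W_Q$ maps $\mathcal V$ bijectively onto $\mathbb R^k$, the function $h$ is a norm. Step 3 gives

$$Q^{1/2}K^\star(u_t-\hat u_t)=UX_t+o(s_t).\tag{D.3}$$

Combining this with (D.2), $X_t=O(\delta_t)$, $Q_t\to Q$ and $\hat K_t\to K^\star$, we obtain

$$\|v_t\|_{Q_t}=\|X_t\|+o(\delta_t),\qquad w_t:=\hat K_tQ_tv_t=W_Q^TX_t+o(1)(\|X_t\|+s_t).\tag{D.4}$$

Next, $\hat u_{t+1}-\hat u_t=\{z_t^{\rm ex}-(\hat u_t-u^\star)\}/(t+1)$. By (A.2), both $\beta_tA_te_t$ and $(\hat u_t-u^\star)/(t+1)$ are $o(\chi_t)$. Thus (5) gives

$$X_{t+1}=X_t-\chi_tp_t+\beta_tW_Q\Big(\eta_t-\frac{z_t^{\rm ex}}{(t+1)\beta_t}\Big),\qquad p_t=-W_Qg_t+o(1),\tag{D.5}$$

with $p_t$ predictable.

Call a time active if the switch is on. At such times $\theta_t=\mathbf 1\{w_t^Tz_t<0\}$. Lemma 2.4(b) gives the first line of (A.5). At active times, the same lemma and (D.4) give

$$X_t^Tp_t=-w_t^Tg_t+o(1)(\|X_t\|+s_t)=h(X_t)+o(1)(\|X_t\|+s_t),$$

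which is the second line.

**Step 5: the switch eventually stays on.** Suppose it were off at all large times. Then (B.2) and (R) would give $e_t=o(\delta_t)$, so $v_t=o(\delta_t)$ by (D.2). This would turn the switch on, a contradiction.

So either the switch eventually stays on, or it changes from off to on at arbitrarily late times. At a late change, $\|v_t\|_{Q_t}\le\delta_t/2$. By (D.4), the process of Lemma A.4(a) then satisfies $R_t\le\frac34\delta_t$.

We claim that, for large $t$, the property "the switch is on and $R_t\le\frac34\delta_t$" passes from $t$ to $t+1$.

- If $\|X_t\|>C_0s_t$, then $R_{t+1}\le\frac34\delta_t-\kappa_1\chi_t\le\frac34\delta_{t+1}$, because $\delta_t-\delta_{t+1}=O(\delta_t/t)=o(\chi_t)$.
- If $\|X_t\|\le C_0s_t$, then $R_{t+1}=o(\delta_t)$.

In both cases (D.4) gives $\|v_{t+1}\|_{Q_{t+1}}<\delta_{t+1}$, so the switch remains on. This proves the claim, and hence all large times are active.

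**Step 6: parts (a) and (b).** Suppose $\|X_i\|>C_0s_i$ held for all $i\in[t/2,3t/4]$. Then $R_i$ would fall by at least a constant times $t\chi_t$. For large $t$ this is impossible, since $R_i=O(\delta_t)$ on this range and $\delta_t=o(t\chi_t)$. So Lemma A.4(b) applies with $\mathcal T=\mathbb N$, and (D.3) gives (a).

If $Q$ is calibrated, then $Q^{1/2}K^\star\Gamma K^\star Q^{1/2}$ is symmetric and idempotent, so it equals $UU^T$. Hence $W_Q\Gamma W_Q^T=I_k$. For $a<1$, the noise in (D.5) therefore has limiting covariance $I_k$.

By Lemma A.4(c), $X_t/s_t$ converges to the law $\propto e^{-2h}$. It is asymptotically independent of $\sqrt t(\hat u_t-u^\star)$, jointly with any other normalized sum of functions of the samples.

Every $W\in\mathbb R^{k\times n}$ with $W\Gamma W^T=I_k$ satisfies

$$(Wy)^TWy'=y^T\Gamma^\dagger y'\qquad\text{for all }y,y'\in\mathcal V.\tag{D.6}$$

To see this, write $\Gamma=DD^T$ with $D\in\mathbb R^{n\times k}$ and note that $WD$ is orthogonal. Thus $2h(W_Qy)=\mathbb E|y^T\Gamma^\dagger z^\star|$ on $\mathcal V$, and (D.3) gives (b).

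**Step 7: part (c).** Here $k=d$, $\Gamma=\Omega$, and $Wz^\star\sim\mathcal N(0,I_d)$. So $\omega=1$ and $\nu=\sqrt{2/\pi}$. By (D.6), $WY$ has the law of $Y_0$. This gives equality in (6).

Now let $b=2a-1/2$. Fix $\phi$ and a convergent sequence $\mu_t\to\mu$. The log-likelihood ratio of the tilted sample is

$$\mu^Tt^{-1/2}\sum_{i<t}\phi(\xi_i)-\tfrac12\mathbb E(\mu^T\phi)^2+o_P(1).$$

By Step 6, this ratio and $\sqrt t(\hat u_t-u^\star)$ are jointly asymptotically Gaussian and independent of $(u_t-\hat u_t)/s_t$. By Le Cam's third lemma, tilting shifts $Z$ by $\mathbb E[z^{\rm ex}\phi^T]\mu$. It changes neither the law of $Y$ nor its independence from $Z$.

The shift cancels the displacement of $u^\star_{t,\mu_t}$. So under the tilted laws,

$$\sqrt t\,W(u_t-u^\star_{t,\mu_t})\Rightarrow Z_0+(c_1^2/c_2)Y_0 .$$

By compactness of the unit ball, the risks converge uniformly in $\mu$. This gives equality in (7). ∎

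### D.2 Proof of Theorem 4.3

(a) If $b<2a-1/2$, then $b<3a/2$ and $s_t=o(t^{-1/2})$. The claim follows from Theorem 4.2(a).

(b) We first show that $\Gamma_0=\operatorname{Cov}(z^\star-\gamma z^{\rm ex})$ is nonzero outside the excluded case. Suppose $z^\star=\gamma z^{\rm ex}$ almost surely. Then

$$(1-\gamma)z^{\rm ex}=\prod_{j=1}^\tau\big(I-\Pi(K^\star,S_j)\big)z^{\rm ex}.$$

The right side is annihilated by $\Pi(K^\star,S_\tau)$. Averaging over the sketches gives $(1-\gamma)\,\mathbb E[\Pi(K^\star,S)]\,z^{\rm ex}=0$ almost surely. Since $A\succ0$, the matrix $\mathbb E\,\Pi(K^\star,S)$ is invertible. Since $\Sigma\ne0$, we must have $\gamma=1$. This means $a=c_1=1$ and $z^\star=z^{\rm ex}$, which is the excluded case.

Otherwise there is a row vector $W$ with $W\Gamma_0W^T=1$. If the rule were efficient, some deterministic $r_t=o(t^{-1/2})$ would satisfy $P(|W(u_t-\hat u_t)|\le r_t)\to1$. But $a\le1$ and $b\ge2a-1/2$ imply $t^{-1/2}=O(\sqrt{\beta_t}\wedge s_t)$. By Theorem 3.1(b), this probability tends to zero, a contradiction. ∎
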